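# Finitely many real phases: Exact propagators through caustics in analytic media

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propagator learning represents a wave evolution by real phases and amplitudes in position and frequency. Classically, such a representation is asymptotic and fails at caustics. We show that it exists exactly, through every caustic, for symmetric hyperbolic systems with real-analytic coefficients and constant multiplicities. On a bounded region and time interval, the plane-wave response is a finite sum of real-phase branches. Their number is independent of frequency, and their amplitudes obey symbol estimates in frequency that are uniform across caustics. Finiteness can fail for $C^\infty$ coefficients. The infimum of the mean number of branches equals the mean number of rays. For planar periodic acoustics, its exponential growth rate in time is the topological entropy of the ray flow. The underlying theorem is that these propagators preserve constructible functions, the sums of products of subanalytic functions and their logarithms. It follows that a fixed number of ReLU branches of total size $O(\log^{2d+5}(\Lambda/\varepsilon))$ approximates the propagator in $d$ dimensions, on frequencies up to $\Lambda$, with operator-norm error $\varepsilon$ in mean square over time.

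## 1. Introduction

The microlocal neural operator (MiNO) of N'guessan and Kim (2026) learns a phase and an amplitude, and returns the solution as $\int e^{i\Phi(t,x,\xi)}A(t,x,\xi)\widehat u_0(\xi)\,d\xi$. Its premise is that this generator remains simple when the solution contains fronts and caustics. Its error estimates and trained models concern one regular chart, and chart transitions are left open.

The obstacle is that the generator develops caustics of its own. It is the response to a plane wave, and a variable medium folds plane waves. At a fold the ray phases merge and the ray amplitudes diverge. Classical remedies insert extra oscillatory integrations or special functions adapted to the caustic. We ask whether finitely many real phases can represent the propagator without these, how many are needed, and how large the networks must be.

We answer these questions for analytic media. The main step is to leave the frequency domain. The response to a sharp plane front has a finite description by subanalytic functions and logarithms at all bounded times, however degenerate the caustics are. The generator is a one-dimensional Fourier transform of this response, and a contour deformation splits it into branches.

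**Contributions.** Unless stated otherwise, the system is symmetric hyperbolic with analytic coefficients and constant multiplicities, and time and space are bounded.

1. *A structure theorem for waves.* Constructible data have constructible solutions, jointly in time, space and parameters (Theorem 3.2).
2. *An exact generator through caustics.* Finitely many real-phase branches reproduce the propagator with no remainder and no assumption on the caustics (Theorem 3.4). This fails for some smooth media (Proposition 3.8).
3. *The number of branches.* The optimal mean count is the mean ray count (Theorem 3.6). In planar periodic acoustics it grows at the rate of the topological entropy (Theorem 3.7).
4. *Exponential network rates.* The generator, and each solution with constructible data, is approximated in $L^2$ by networks of polylogarithmic size. The exponents depend only on the dimension (Theorem 3.10).

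Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2. Propagator formulation

### 2.1 Problem setting and conventions

On $\mathbb R\times\mathbb R^d$ consider
$$\mathcal Lu:=\partial_tu+\sum_{\ell=1}^dM_\ell(t,x)\partial_\ell u+M_0(t,x)u=0 ,$$
with smooth square matrix coefficients. We assume:

- **(H1)** $M_1,\dots,M_d$ are Hermitian and bounded.
- **(H2)** The distinct eigenvalues $p_\alpha(t,x,\xi)$ of $M(t,x,\xi)=\sum\xi_\ell M_\ell$ have locally constant multiplicities for $\xi\ne0$.
- **(H3)** All coefficients are real-analytic.

Examples with analytic coefficients include scalar advection, acoustics, and isotropic electromagnetism. Under (H1), the propagator $U(t)$ has a finite speed $v$ and is bounded on local Sobolev spaces.

Fix $T>0$ and a closed box $R\subset\mathbb R^d$. Constants may depend on $\mathcal L$, $T$ and $R$. The *generator* is the matrix
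$$K(t,x,\xi):=\big(U(t)[e^{i\xi\cdot y}I]\big)(x).$$
For band-limited data, $U(t)u_0=(2\pi)^{-d/2}\int K\,\widehat u_0\,d\xi$. Write $\xi=\lambda\omega$ with $|\omega|=1$, and
$$z=(t,x,\omega)\in\mathcal Z:=[0,T]\times R\times S^{d-1},\qquad K(z,\lambda):=K(t,x,\lambda\omega).$$
Matrix norms are Frobenius norms.

### 2.2 Branch representations

**Definition 2.1 (Branches).** A *branch* is a function $e^{i\lambda\phi(z)}a(z,\lambda)$, with $\phi$ real and $\phi,a$ measurable, such that for some $m'$ and all $k\ge0$,
$$\sup_{z\in\mathcal Z}|\partial_\lambda^ka(z,\lambda)|\le C_k\lambda^{m'-k}\qquad(\lambda\ge1).$$
It is *active* at $z$ if $a(z,\cdot)\not\equiv0$. A *branch representation* is a finite sum of branches equal to $K$ on $\mathcal Z\times[1,\infty)$. Put
$$\mathcal N(T):=\inf\int_{\mathcal Z}\#\{\text{branches active at }z\}\,dz ,$$
where the infimum is over all branch representations.

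The estimate prevents the amplitude from absorbing oscillation in frequency. Its uniformity in $z$ is what ray amplitudes lose at a caustic.

### 2.3 Rays

Let $X^\alpha(t,y,\omega)$ be the position component of the Hamiltonian flow of $p_\alpha$ issued from $(y,\omega)$. A *ray at $z$* is a pair $r=(\alpha,y)$ with $X^\alpha(t,y,\omega)=x$. Its phase is $S_r=\omega\cdot y$, and $\nu(z)$ denotes the number of rays.

Call $z$ *regular* if $\det\partial_yX^\alpha\neq0$ on every ray at $z$. The maps $X^\alpha(t,\cdot,\omega)$ stay a bounded distance from the identity. Hence $\nu\ge1$, and by Sard's theorem the regular points form an open set of full measure on which $\nu$ is finite.

We use classical geometric optics in the following form (Lax, 1957; Chazarain, 1974; Maslov and Fedoriuk, 1981). It is stationary phase applied to the Fourier-integral parametrix.

**(G)** Under (H1) and (H2), near a regular point,
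$$K(z,\lambda)=\sum_re^{i\lambda S_r(z)}a_r(z,\lambda).$$
Each $a_r$ is a symbol of order zero in $\lambda$, locally uniformly in $z$, and $a_r=a_r^0(z)+O(\lambda^{-1})$ with $a_r^0\ne0$. The rapidly decreasing remainder is absorbed into one amplitude.

### 2.4 Subanalytic and constructible functions

"Subanalytic" means globally subanalytic. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes, and it is closed under first-order definitions. A function is *constructible* if it has the form $\sum_ig_i\prod_l\log h_{il}$, with finitely many subanalytic $g_i$ and $h_{il}>0$. For complex or matrix values, these terms apply to each real component. Piecewise analytic data on bounded analytic pieces, analytic up to the boundaries, are examples.

We use three published facts.

**(S1) Preparation** (Lion and Rolin, 1997; Cluckers and Miller, 2011, Theorem 2.4). Given finitely many subanalytic functions of $(z,s)$ on a bounded set, that set splits into finitely many subanalytic graphs and bands $\{\beta_-(z)<s<\beta_+(z)\}$. On each band there is a subanalytic center $\theta(z)\notin(\beta_-(z),\beta_+(z))$ such that every given function equals
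$$g(z)\,|s-\theta(z)|^q\,F(\varphi(z,s)).$$
Here $\varphi$ is bounded, with components $g_l(z)|s-\theta(z)|^{q_l}$. The exponents are rational, $g$ and $g_l$ are subanalytic, and $F$ is analytic and nonzero near the closure of the range of $\varphi$.

There is also a form in all variables (Cluckers and Miller, 2013, Proposition 2.7). The domain in $\mathbb R^n$ splits into cells, and on each open cell the function is $c|\tilde z|^qF(\varphi)$. Now $\tilde z_i=z_i-\theta_i(z_1,\dots,z_{i-1})$, $q\in\mathbb Q^n$, and the components of $\varphi$ are bounded rational monomials in $|\tilde z_1|,\dots,|\tilde z_n|$.

**(S2) Integration** (Cluckers and Miller, 2011, 2012). If $f(z,y)$ is constructible, some constructible $g$ satisfies $g(z)=\int f(z,y)\,dy$ whenever $f(z,\cdot)$ is integrable.

**(S3) One variable.** A real constructible function of $\delta>0$ is monotone near $0$, by o-minimality. If it tends to $0$, it is $O(\delta^c)$ for some $c>0$ (Cluckers and Miller, 2011, Proposition 1.5).

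## 3. Theory of real-phase generators

### 3.1 Propagation of constructible functions

The local input is a convergent progressing-wave expansion. It is classical in substance (Ludwig, 1960; Hamada, 1969), and we prove the version needed here.

**Lemma 3.1 (Singular plane waves).** *Assume (H1)–(H3), and let $(t_0,x_0)$ range over a compact set. There is a matrix solution of $\mathcal LE=0$ of the form*
$$E(t,x,\omega,s)=\sum_\alpha\big[\sigma_\alpha^{-d}F_\alpha(t,x,\omega,\sigma_\alpha)+G_\alpha(t,x,\omega,\sigma_\alpha)\log\sigma_\alpha\big],\qquad\sigma_\alpha=\psi_\alpha(t,x,\omega)-s,$$
*with $E|_{t=t_0}=(\omega\cdot x-s)^{-d}I$. It is defined for $\omega\in S^{d-1}$, $\operatorname{Im}s<0$, and $|t-t_0|,|x-x_0|,|s-\omega\cdot x_0|\le r_1$, where $r_1>0$ is uniform. The $\psi_\alpha$ are real-analytic, and $F_\alpha,G_\alpha$ are holomorphic near the closure of the range of their arguments.*

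**Theorem 3.2 (Constructible data have constructible solutions).** *Assume (H1)–(H3). Let $f(x,\mu)$ be constructible, with $\mu$ in a bounded subanalytic set and $f(\cdot,\mu)\in L^2_{\rm loc}(\mathbb R^d)$ for every $\mu$. There is a constructible function $u(t,x,\mu)$ such that, for every $t\in[0,T]$ and every $\mu$,*
$$u(t,\cdot,\mu)=U(t)f(\cdot,\mu)\quad\text{almost everywhere on }R.$$
*If all these solutions are continuous in $x$, equality can be arranged everywhere.*

No restriction is placed on focusing. A solution with piecewise analytic data is therefore given by one finite formula on all of $[0,T]\times R$.

### 3.2 Exact representation through caustics

**Lemma 3.3 (Uniform holomorphic extension).** *Let $W$ be bounded and constructible on $\mathcal Z\times[-b,b]$. There are subanalytic functions $-b=\Phi_1\le\dots\le\Phi_N=b$ on $\mathcal Z$, and constants $C$ and $\kappa\in(0,\frac12)$, with the following property. For every $z$ and $j$, the function $W(z,\cdot)$ extends holomorphically from $(\Phi_j,\Phi_{j+1})$ to the union of the discs*
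$$|s-s_0|\le2\kappa\min(s_0-\Phi_j,\ \Phi_{j+1}-s_0),\qquad s_0\in(\Phi_j,\Phi_{j+1}).$$
*The extension is bounded by $C$ and is constructible in $(z,\operatorname{Re}s,\operatorname{Im}s)$.*

**Theorem 3.4 (Finite real-phase representation).** *Assume (H1)–(H3), and put $m=\lfloor d/2\rfloor+1$. There are finitely many bounded real subanalytic phases $\Phi_j$ and amplitudes $A_j$ such that*
$$K(z,\lambda)=\sum_{j=1}^Ne^{i\lambda\Phi_j(z)}A_j(z,\lambda)\qquad(z\in\mathcal Z,\ \lambda>0),\tag{1}$$
$$|\partial_\lambda^kA_j(z,\lambda)|\le C^{k+1}k!\,\lambda^{m-k}\qquad(z\in\mathcal Z,\ \lambda\ge1,\ k\ge0).\tag{2}$$
*The amplitudes are given by Eq. (8), in terms of Laplace transforms of bounded constructible functions.*

**Example 3.5 (A perfect focus).** The Bessel function shows the mechanism:
$$J_0(\lambda r)=\frac1\pi\int_{-1}^1\frac{e^{i\lambda rs}}{\sqrt{1-s^2}}\,ds .$$
Its usual splitting into Hankel functions is singular at the focus $r=0$. Instead, deform the path to the two segments $-1\to i\to1$. This gives $e^{-i\lambda r}a_-(\lambda r)+e^{i\lambda r}a_+(\lambda r)$ with $a_\pm$ entire and bounded in a sector. Both amplitudes are symbols in $\lambda$, uniformly for $r\ge0$.

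### 3.3 The number of branches

**Theorem 3.6 (Branches and rays).**

*(a) Assume (H1) and (H2). For almost every $z$, every finite sum of branches $\widetilde K$ satisfies*
$$\liminf_{\Lambda\to\infty}\frac1\Lambda\int_\Lambda^{2\Lambda}|K-\widetilde K|^2(z,\lambda)\,d\lambda\ \ge\ \sum_{r\ \rm missed}|a_r^0(z)|^2 .\tag{3}$$
*A ray is missed if its phase is not the phase of a branch active at $z$. At almost every $z$, different rays have different phases.*

*(b) If (H3) also holds, then*
$$\mathcal N(T)=\int_{\mathcal Z}\nu(z)\,dz<\infty .\tag{4}$$

Thus the phases in Eq. (1) include every ray phase, almost everywhere. The additional phases needed for uniformity can be confined to a set of arbitrarily small measure.

For the next result, let $d=2$, $R=[0,1]^2$, and let $c(x)>0$ be analytic and $\mathbb Z^2$-periodic. The equation $\partial_t^2w=c^2\Delta w$ becomes
$$\partial_tu_0=c\operatorname{div}\mathbf u,\qquad\partial_t\mathbf u=\nabla(cu_0),\tag{5}$$
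with $u_0=\partial_tw/c$ and $\mathbf u=\nabla w$. This system satisfies (H1)–(H3), with eigenvalues $0$ and $\pm c|\xi|$.

**Theorem 3.7 (Entropy law in planar acoustics).** *For the system (5),*
$$\lim_{T\to\infty}\frac1T\log\mathcal N(T)=h_{\rm top},$$
*where $h_{\rm top}$ is the topological entropy of the geodesic flow of $c^{-2}dx^2$ on $\mathbb T^2$. The mean count $\mathcal N(T)/|\mathcal Z|$ is at least $3$, one branch per mode. It equals $3$ for all $T$ if and only if $c$ is constant.*

A simple contractible closed geodesic on the torus forces $h_{\rm top}>0$ (Denvir and MacKay, 1998). So a periodic lens that traps one such ray already requires exponentially many branches.

**Proposition 3.8 (Smoothness is not enough).** *There is a system in $d=2$ satisfying (H1) and (H2), with $C^\infty$ coefficients that are constant outside a compact set, which has no branch representation when $T\ge1$ and $0\in R$.*

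### 3.4 Network size

A ReLU network is an acyclic graph of units $\max(0,\text{affine})$ with affine outputs. Connections may skip layers. Its size is the number of nonzero weights and biases.

**Lemma 3.9 (Networks for constructible functions).** *Let $Q\subset\mathbb R^n$ be a box with $n\ge2$, and let $f\in L^2(Q)$ be constructible. For every $L\ge2$, a ReLU network of size at most $C_fL^{n+1}$ has $L^2(Q)$ error at most $e^{-L}$. If $f$ is real and bounded, the network's values can be kept in any closed interval containing those of $f$.*

**Theorem 3.10 (Exponential rates).** *Assume (H1)–(H3), and let $0<\varepsilon<\frac12$.*

*(a) Let $\Lambda\ge2$, and let $N$ be as in Theorem 3.4. There are ReLU networks $\widetilde\Phi_j,\widetilde A_j$, $j\le N$, in the variables $(t,x,\xi)$, with $\widetilde\Phi_j$ real and total size at most $C\log^{2d+5}(\Lambda/\varepsilon)$, such that*
$$\widetilde F(t)u_0:=(2\pi)^{-d/2}\sum_{j=1}^N\int_{|\xi|\le\Lambda}e^{i\widetilde\Phi_j}\widetilde A_j\,\widehat u_0\,d\xi$$
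*satisfies*
$$\int_0^T\|\widetilde F(t)-U(t)\mathbf 1_{|D|\le\Lambda}\|^2_{L^2(\mathbb R^d)\to L^2(R)}\,dt\le\varepsilon^2 .$$

*(b) If $u_0\in L^2_{\rm loc}$ is constructible, a ReLU network of size at most $C_{u_0}\log^{d+2}(1/\varepsilon)$ approximates $U(t)u_0$ within $\varepsilon$ in $L^2([0,T]\times R)$.*

## 4. Discussion and conclusions

### 4.1 Applicability and scope

For the analytic systems considered here, a real-phase architecture needs neither Maslov charts nor extra reconstruction integrals to cross caustics. It does need enough branches. By Eq. (3), a missed ray leaves an error that no amplitude of symbol type removes at high frequency.

Part (b) of Theorem 3.10 also qualifies the contrast between fields and generators. Linear approximation of transported jumps converges only algebraically (Greif and Urban, 2019), but deep networks approximate these fields exponentially. The advantage of the generator is that one polylogarithmic description serves all data in the frequency window.

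### 4.2 Conclusions

In an analytic medium with constant multiplicities, and over a bounded region and time, caustics of any degeneracy leave the generator a finite sum of real-phase branches. Frequency and accuracy cost only powers of a logarithm. Long times can cost much more, and in planar periodic acoustics the exponential rate of the branch count is the entropy of the rays.

## Appendix A. Related work

### A.1 Representations through caustics

Fourier integral operators and Maslov's canonical operator describe propagators modulo smoothing or rapidly decreasing errors, using auxiliary integrations (Hörmander, 1971; Maslov and Fedoriuk, 1981). Uniform caustic expansions use Airy functions and their generalizations (Ludwig, 1966; Duistermaat, 1974). Complex phases give a global oscillatory integral over a further set of variables (Laptev, Safarov and Vassiliev, 1994; Capoferri, Levitin and Vassiliev, 2019). Finite sums of real-phase waves describe the regular region (Engquist and Runborg, 2003; Sparber, Markowich and Mauser, 2003). Theorem 3.4 extends this last form across the caustic set, exactly and uniformly.

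### A.2 Analytic singularities and tame integration

The convergence behind Lemma 3.1 goes back to Hadamard, Ludwig (1960) and Hamada (1969). Kawai (1971) built local elementary solutions by superposing such waves. We combine that local construction with the integration theory of Lion, Rolin, Comte, Cluckers and Miller. We are not aware of an earlier statement of Theorem 3.2.

Cluckers, Comte, Miller, Rolin and Servi (2018) write subanalytic oscillatory integrals as finite sums of exponentials times one-variable integrals. Those integrals may themselves oscillate, whereas Eq. (2) is a uniform symbol estimate. Lemma B.2 is a Bernstein inequality of the kind proved by Fefferman and Narasimhan (1995). The contour rotation is the one used in numerical steepest descent (Huybrechs and Vandewalle, 2006). The entropy formula for counting geodesic arcs is due to Mañé (1997), and we transfer it to plane waves.

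### A.3 Network approximation

Exponential rates are known for analytic functions (Opschoor, Schwab and Zech, 2022) and for point and edge singularities (Marcati, Opschoor, Petersen and Schwab, 2020). Kinn and Petersen (2026) study classifiers definable in o-minimal structures. Rim, Venturi, Bruna and Peherstorfer (2020) construct efficient networks for one-dimensional hyperbolic problems. Lemma 3.9 applies the standard emulation technique of Yarotsky (2017) to prepared functions. Its use for waves depends on Theorem 3.2.

## Appendix B. Proofs

### B.1 Propagation of constructible functions

**Proof of Lemma 3.1.** By (H2) and (H3), the eigenvalues $p_\alpha$ and spectral projections $\Pi_\alpha$ are analytic for $\xi\ne0$. The Cauchy–Kovalevskaya theorem solves
$$\partial_t\psi_\alpha+p_\alpha(t,x,\nabla\psi_\alpha)=0,\qquad\psi_\alpha|_{t=t_0}=\omega\cdot x ,$$
on a complex neighborhood of $(t_0,x_0)$ of uniform size. The solution is holomorphic for $\omega$ near the sphere and real for real arguments.

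Evaluate the following at $\xi=\nabla\psi_\alpha$:
$$P=\Pi_\alpha,\qquad Q=\sum_{\beta\ne\alpha}(p_\beta-p_\alpha)^{-1}\Pi_\beta,\qquad D=\partial_t+\nabla_\xi p_\alpha\cdot\nabla_x .$$

*Formal solution.* Let $f_0(\sigma)=\sigma^{-d}$ and $f_k'=f_{k-1}$. Take $f_k$ to be a multiple of $\sigma^{k-d}$ for $k<d$, and
$$f_{d+n}=\frac{(-1)^{d-1}}{(d-1)!}\,\frac{\sigma^n}{n!}\Big(\log\sigma-\sum_{l=1}^n\frac1l\Big).$$
The series $E=\sum_{\alpha,k}a_{\alpha,k}f_k(\sigma_\alpha)$ is a formal solution with the required datum if
$$(M-p_\alpha)a_{\alpha,0}=0,\qquad(M-p_\alpha)a_{\alpha,k+1}=-\mathcal La_{\alpha,k},\qquad\sum_\alpha a_{\alpha,k}|_{t_0}=\delta_{k0}I .$$
Split $a_{\alpha,k}=b_{\alpha,k}+q_{\alpha,k}$ with $b=Pa$. These conditions become
$$q_{\alpha,0}=0,\qquad q_{\alpha,k+1}=-Q\mathcal La_{\alpha,k},\qquad P\mathcal Lb_{\alpha,k}=-P\mathcal Lq_{\alpha,k},$$
$$b_{\alpha,k}|_{t_0}=P\Big(\delta_{k0}I-\sum_\beta q_{\beta,k}\Big)\Big|_{t_0}.$$

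Differentiating $M\Pi_\alpha=p_\alpha\Pi_\alpha$ gives $PM_\ell P=(\partial_{\xi_\ell}p_\alpha)P$. Hence $P\mathcal Lb=PDb+P(\mathcal LP)b$ when $b=Pb$. Define $b=b_{\alpha,k}$ by the ordinary differential equation
$$Db=\big(DP-P(\mathcal LP)\big)b-P\mathcal Lq_{\alpha,k}.\tag{6}$$
Since $P(DP)=(DP)(I-P)$, we get $D((I-P)b)=-(DP)(I-P)b$. So $b=Pb$ persists. Multiplying Eq. (6) by $P$ then gives the required equation for $P\mathcal Lb$.

*Convergence.* Choose $\Gamma\ge1+\sup|\nabla_\xi p_\alpha|$ and a small $r_0\le1$. Work on the complex domain where
$$\rho(t,x):=r_0-\Gamma|t-t_0|-|x-x_0|>0,$$
and put $\|g\|_k=\sup\rho^k|g|$. Cauchy's estimate on discs of radius $\rho/(\Gamma(k+2))$ gives
$$\|\mathcal Lg\|_{k+1}\le C(k+1)\|g\|_k .$$

Follow a characteristic of $D$ back to $t_0$ along the straight segment in complex time. Then $\rho$ increases at least at unit rate. So the characteristic stays in the domain, and along it $\int\rho^{-k-1}|dt|\le\rho(t,x)^{-k}/k$ for $k\ge1$.

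With $N_k=\max_\alpha\|a_{\alpha,k}\|_k$, we obtain for $k\ge1$
$$\|q_{\alpha,k}\|_k\le CkN_{k-1},\qquad\|b_{\alpha,k}\|_k\le C\Big(1+\frac{k+1}k\Big)\max_\beta\|q_{\beta,k}\|_k .$$
Thus $N_k\le CkN_{k-1}$, and $|a_{\alpha,k}|\le C^{k+1}k!$ where $\rho\ge r_0/2$. Because $k!/(k-d)!\le k^d$, the series converges for $|\sigma_\alpha|$ below a uniform radius and has the stated form. For $\operatorname{Im}\sigma_\alpha>0$ it may be differentiated term by term. A sufficiently small $r_1$ completes the proof. ∎

**Lemma B.1 (Limits).** *If $f(z,\eta)$ is constructible for $z$ in a bounded set and small $\eta>0$, some constructible $g$ equals $\lim_{\eta\downarrow0}f(z,\eta)$ wherever this limit is finite.*

**Proof.** By (S1), there is a subanalytic $\eta_0(z)>0$ such that $f$ is analytic in $\eta$ on $(0,\eta_0(z)]$, with constructible derivative. By (S3), the limit is finite exactly when $\partial_\eta f$ is integrable there. Apply (S2) to $f(z,\eta_0)-\int_0^{\eta_0}\partial_\eta f\,d\eta$. ∎

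**Proof of Theorem 3.2.** By finite speed, we may cut off $f$ outside a large ball. The solution then stays in a fixed compact set. Take $r_1$ from Lemma 3.1 for this set, and put $r=r_1/2$ and $\tau=\min(r,r/(2v+1))$.

Suppose that the solution at time $t_0$ has a constructible representative $f$. For a point $x_0$, let $f^0=\mathbf 1_{B(x_0,r)}f$. Polar coordinates give the Poisson kernel as
$$\mathcal P_\eta(x)=(2\pi)^{-d}\int e^{ix\cdot\xi-\eta|\xi|}d\xi=c_d\int_{S^{d-1}}(\omega\cdot x+i\eta)^{-d}d\omega,\qquad c_d=\frac{i^d(d-1)!}{(2\pi)^d}.$$
For $0<\eta<r$, define
$$u_\eta(t,x,\mu)=c_d\int_{S^{d-1}}\int E(t,x,\omega,\omega\cdot y-i\eta)\,f^0(y,\mu)\,dy\,d\omega .$$
This is a classical solution for $t_0\le t\le t_0+\tau$ and $|x-x_0|<r$, with datum $\mathcal P_\eta*f^0$.

The integrand is constructible in all variables. Indeed, $\log\sigma=\log|\sigma|+i\arg\sigma$, and $\arg$ is subanalytic on the upper half-plane. It is integrable for each $\eta>0$. The sphere integral can be written as an integral over a ball, so (S2) shows that $u_\eta$ is constructible in $(t,x,\mu,\eta)$.

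Fix $(t,\mu)$. Since $\mathcal P_\eta*f^0\to f^0$ in $L^2$, the local energy estimate shows that $u_\eta$ converges to the true solution in $L^2(B(x_0,r/2))$. A subsequence converges almost everywhere. By (S3), the full limit exists and is the same at those points. Lemma B.1 therefore supplies one constructible representative for all $(t,\mu)$.

Finitely many such balls cover the support, and we patch the representatives using indicator functions. Finitely many steps of length $\tau$ reach time $T$.

For continuous solutions, apply this result on a larger box. Average over balls of radius $\eta$ using (S2), and let $\eta\downarrow0$ using Lemma B.1. ∎

### B.2 Exact representation through caustics

The terms of a constructible function may be large and cancel one another. The next lemma gives a bound that is insensitive to this.

**Lemma B.2 (Bernstein inequality in families).** *Let $\mathcal E\subset\mathbb R^k$ be compact and subanalytic, and let $\Delta$ be a closed disc centered at $0$. If $F$ is holomorphic near $\mathcal E\times\Delta$, then*
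$$\max_\Delta|F(e,\cdot)|\le C\max_{\Delta\cap\mathbb R}|F(e,\cdot)|\qquad(e\in\mathcal E).$$

**Proof.** Call the two maxima $g(e)$ and $h(e)$. Both are subanalytic. If the claim fails, the set $\{(e,\delta)\in\mathcal E\times(0,1):h(e)<\delta g(e)\}$ has a closure point with $\delta=0$. Curve selection gives an analytic arc $e(\varsigma)$, defined near $\varsigma=0$, with $g>0$ for $\varsigma>0$ and $h/g\to0$ as $\varsigma\downarrow0$.

On the other hand, $F(e(\varsigma),w)=\varsigma^l(F_l(w)+O(\varsigma))$ uniformly on $\Delta$, for some $l$ and some holomorphic $F_l\not\equiv0$. Hence $h/g$ tends to $\max_{\Delta\cap\mathbb R}|F_l|/\max_\Delta|F_l|>0$, a contradiction. ∎

**Proof of Lemma 3.3.** Apply (S1) to all subanalytic functions occurring in $W$. Let the $\Phi_j$ be the ordered graphs and band walls, with repetitions so that their number is constant. On a band, each real component of $W$ is a finite sum
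$$\sum_ic_i(z)\,|s-\theta|^{r_i}\log^{k_i}|s-\theta|\;F_i(\varphi(z,s)).\tag{7}$$
The $c_i$ are constructible, and the $F_i$ are analytic near the compact closure $\mathcal E_0$ of the range of $\varphi$.

Fix $s_0\in(\Phi_j,\Phi_{j+1})$. Let $\delta$ be its distance to the nearer endpoint, and put $\varsigma=\delta/(s_0-\theta)\in[-1,1]$. For $s=s_0+\delta w$ we have $|s-\theta|=|s_0-\theta|(1+\varsigma w)$. So expression (7) is a real linear combination of a fixed finite list of functions
$$(1+\varsigma w)^{r}\,\log^k(1+\varsigma w)\;F_i\big((e_l(1+\varsigma w)^{q_l})_l\big),\qquad e=\varphi(z,s_0)\in\mathcal E_0 .$$
For small $\kappa$, these are holomorphic near $\mathcal E_0\times[-1,1]\times\{|w|\le2\kappa\}$.

Normalize the coefficient vector to unit length, and regard it, $e$ and $\varsigma$ as a parameter in a compact set. Lemma B.2 bounds the extension on $|w|\le2\kappa$ by a constant times its maximum for real $w$. That maximum is at most $\sup|W|$.

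Overlapping discs share a real interval, so the extensions agree. They are given by expression (7) with $|s-\theta|$ replaced by $\pm(s-\theta)$, which has positive real part. Rational powers and $\arg$ are subanalytic there, and the $F_i$ are evaluated in compact subsets of their domains. The extension is therefore constructible. ∎

**Proof of Theorem 3.4.** Choose $b$ so that $|y|\le b$ within distance $vT+1$ of $R$. For such $y$, Taylor's formula at $b$ gives
$$e^{i\lambda\omega\cdot y}=e^{i\lambda b}\sum_{k=0}^m(-i\lambda)^k\frac{(b-\omega\cdot y)^k}{k!}+(-i\lambda)^{m+1}\int_{-b}^be^{i\lambda s}\frac{(s-\omega\cdot y)_+^m}{m!}\,ds .$$
Let $V_k(z)$ and $W(z,s)$ be the solutions with data $(b-\omega\cdot y)^kI/k!$ and $(s-\omega\cdot y)_+^mI/m!$. These data are bounded in $H^m_{\rm loc}$, and $m>d/2$. So $V_k$ and $W$ are bounded and continuous in $x$. By Theorem 3.2 they are constructible. Applying $U(t)$ gives
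$$K(z,\lambda)=e^{i\lambda b}\sum_{k=0}^m(-i\lambda)^kV_k(z)+(-i\lambda)^{m+1}\int_{-b}^be^{i\lambda s}W(z,s)\,ds .$$

Apply Lemma 3.3 to $W$. With $\Phi_0=\Phi_1$ and $\Phi_{N+1}=\Phi_N$, put
$$\gamma_j^+=\tfrac12(\Phi_{j+1}-\Phi_j)(1+i\kappa),\qquad\gamma_j^-=\tfrac12(\Phi_j-\Phi_{j-1})(-1+i\kappa).$$
Replace each nonempty interval $(\Phi_j,\Phi_{j+1})$ by the two segments through the apex $\Phi_j+\gamma_j^+=\Phi_{j+1}+\gamma_{j+1}^-$. This is legitimate because $W$ is bounded and holomorphic on the triangle, apart from its two real vertices. We obtain Eq. (1) with
$$A_j=(-i\lambda)^{m+1}(I_j^+-I_j^-)+\delta_{jN}\sum_{k=0}^m(-i\lambda)^kV_k,\qquad I_j^\pm=\gamma_j^\pm\int_0^1e^{i\lambda\gamma_j^\pm\tau}W(z,\Phi_j+\gamma_j^\pm\tau)\,d\tau .\tag{8}$$
A term with $\gamma_j^\pm=0$ is zero.

Let $\vartheta=\frac12\arctan\kappa$. In the sector $|\arg\lambda|\le\vartheta$ we have $\operatorname{Im}(\lambda\gamma_j^\pm)\ge|\lambda\gamma_j^\pm|\sin\vartheta$. Hence $|I_j^\pm|\le C/|\lambda|$, regardless of the gaps between the phases. So $|A_j|\le C(1+|\lambda|)^m$ in the sector. Cauchy's estimate on discs of radius $\lambda\sin\vartheta$ gives Eq. (2). ∎

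### B.3 The number of branches

**Proof of Theorem 3.6.** Near a regular point,
$$d_{t,x}S_r=(-p_\alpha(t,x,\Xi_r),\Xi_r),$$
where $\Xi_r\ne0$ is the arriving covector. Two rays with the same differential have the same covector and the same eigenvalue, so they coincide. Thus $S_r-S_{r'}$ has nonvanishing differential for $r\ne r'$, and its zero set is null.

Fix a regular $z$ with distinct ray phases, and put
$$H(\lambda)=\sum_{r\ \rm missed}e^{i\lambda S_r}a_r^0,\qquad B=\sum_{r\ \rm missed}|a_r^0|^2 .$$
Take $0\le\chi\in C_c^\infty(1,2)$. If $a$ is a symbol of any order and $\phi\ne S_r$, repeated integration by parts shows that $\int\chi(\lambda/\Lambda)e^{i\lambda(\phi-S_r)}a\,d\lambda$ decreases rapidly in $\Lambda$. With (G), this yields
$$\frac1\Lambda\int\chi(\lambda/\Lambda)\langle K-\widetilde K,H\rangle\,d\lambda\to B\int\chi,\qquad\frac1\Lambda\int\chi(\lambda/\Lambda)^2|H|^2d\lambda\to B\int\chi^2 .$$
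Cauchy–Schwarz, followed by $\chi\uparrow\mathbf 1_{(1,2)}$, proves Eq. (3).

An exact representation therefore misses no ray, and $\mathcal N(T)\ge\int\nu$. The integral is finite by the area formula.

For the reverse inequality, choose a compact set $\mathcal Z'$ of regular points with $|\mathcal Z\setminus\mathcal Z'|<\delta$. Cover it by finitely many neighborhoods from (G), and use the ray representation on a subordinate measurable partition. On $\mathcal Z\setminus\mathcal Z'$, use Theorem 3.4. The result is a branch representation with integrated count at most $\int\nu+N\delta$. Let $\delta\downarrow0$. ∎

**Proof of Theorem 3.7.** The zero mode has one ray. The two other modes are exchanged by $\omega\mapsto-\omega$. By Eq. (4), the area formula and periodicity,
$$\mathcal N(T)=2\pi T+2\int_0^T\!\!\int_{\mathbb T^2\times S^1}|\det\partial_yX|\,dy\,d\omega\,dt,\tag{9}$$
where $X$ belongs to $p=c|\xi|$.

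Write the ray direction as $e=(\cos\theta,\sin\theta)$. Then $\dot x=ce$ and $\dot\theta=-\nabla c\cdot e^\perp$. Variations $\delta x=qe^\perp$, $\delta\theta=cw$ obey the linearized equations
$$\dot q=c^2w,\qquad\dot w=-c^{-1}\,\nabla^2c(e^\perp,e^\perp)\,q .\tag{10}$$
Let $(q_1,w_1)$ and $(q_2,w_2)$ start from $(1,0)$ and $(0,1)$. Their Wronskian is one.

A general variation has $(\delta x\cdot e)/c$ constant along the ray. In the frames $(e,e^\perp)$, the matrix $\partial_yX$ is therefore triangular, and
$$\det\partial_yX=q_1\,c(X)/c(y).$$

Reversing a ray of duration $t$ sends a solution of Eq. (10) to $(q(t-\cdot),-w(t-\cdot))$. Inverting the fundamental matrix shows that $w_2(t)$ on the reversed ray equals $q_1(t)$ on the original ray. Reversal preserves the Liouville measure $d\mathfrak m=c^{-2}dy\,d\theta$. Hence
$$\mathcal N(T)\asymp T+I(T),\qquad I(T):=\int_0^T\!\!\int|w_2|\,d\mathfrak m\,dt .$$

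Put $V(T)=\int_0^T\int|q_2|\,d\mathfrak m\,dt$. The first equation in (10) gives $V(T)\le CT\,I(T)$. Conversely, $\int_t^{t+1}|q|$ is a norm on the two-dimensional solution space of Eq. (10), and it depends continuously on the ray. By compactness, $|w_2(t)|\le C\int_t^{t+1}|q_2|$. So $I(T)\le CV(T+1)$.

Up to factors bounded above and below, $|q_2|$ is the length of the normal Jacobi field with $J(0)=0$ and $|J'(0)|=1$. By the area formula, $V(T)\asymp\iint n_T(x,y)\,dx\,dy$, where $n_T$ counts geodesic arcs of length at most $T$ from $x$ to $y$. Mañé's theorem (1997) states that $T^{-1}\log\iint n_T\to h_{\rm top}$ on every closed smooth Riemannian manifold. The limit follows.

Finally, $\int_{\mathbb T^2}\det\partial_yX\,dy=1$. So Eq. (9) is at least $6\pi T=3|\mathcal Z|$, with equality for all $T$ exactly when $q_1\ge0$ on all rays for $t\ge0$. Zeros of $q_1$ are simple, so this forces $q_1>0$. Sturm separation then excludes conjugate points. By Hopf's theorem (1948) the torus is flat, so $\Delta\log c=0$ and $c$ is constant. The converse is immediate. ∎

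**Proof of Proposition 3.8.** Begin with the system (5) for $c=1$, in coordinates $Y$. Near $e_2=(0,1)$, let $\varphi$ be the polar angle measured from $e_2$. Put
$$S(Y)=Y_2+\chi\big((Y-e_2)/\delta\big)\big[1-\cos\varphi+e^{-1/\varphi^2}\sin(1/\varphi)\big],$$
where $\chi$ is a smooth cutoff equal to one near $0$. The perturbation has gradient $O(\delta)$. For small $\delta$, the map $x=(Y_1,S(Y))$ is a diffeomorphism that fixes $0$ and is the identity outside a compact set. In the coordinates $x$, the system satisfies (H1) and (H2).

For $\omega=e_2$, the rays of one mode are $Y-t\,\mathbf n(Y)$, with $\mathbf n=\nabla S/|\nabla S|$. On the unit circle near $e_2$,
$$S=1+e^{-1/\varphi^2}\sin(1/\varphi).$$
This function has infinitely many nondegenerate critical points. At each one $\mathbf n(Y)=Y$, so its ray reaches $0$ at time $1$.

The Jacobian of that ray is $\det(I-D\mathbf n)=1-\operatorname{div}\mathbf n$. The second derivative of $S$ along the circle is $|\nabla S|(\operatorname{div}\mathbf n-1)$, so the Jacobian is nonzero. Any finite number of these rays therefore persists near $z=(1,0,e_2)$. Thus $\nu$ is not essentially bounded, and Theorem 3.6(a) excludes a finite representation. ∎

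### B.4 Network size

Constants in $O(\cdot)$ are independent of $L$. We use the following standard emulations, each with error $e^{-CL}$ for any fixed $C$.

- A product of two numbers bounded by $e^{O(L)}$ has size $O(L)$ (Yarotsky, 2017).
- On a bounded interval, a polynomial of degree $O(L)$ with coefficients $e^{O(L)}$ has size $O(L^2)$, by Horner's rule.
- For fixed $\operatorname{Re}\beta<0$, the function $e^{\beta\varrho}$ on $\varrho\ge0$ has size $O(L^2)$. Clip $\varrho$ at a multiple of $L$ and use a Taylor polynomial.
- Logarithms and fixed rational powers on $[e^{-O(L)},e^{O(L)}]$ have size $O(L^3)$. Sum the increments over $O(L)$ dyadic intervals, using a clipped argument and a Taylor polynomial on each.

Minima, maxima and clipping are exact.

**Proof of Lemma 3.9.** We first prove a claim by induction on $n\ge0$.

*Claim.* For subanalytic $f$ on a box $Q\subset\mathbb R^n$, there is a closed subanalytic set $\Sigma$ of dimension less than $n$ with the following property. A network of size $O(L^{\max(n+1,3)})$ approximates $f$ within $e^{-L}$ on
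$$G_L=\{z\in Q:\operatorname{dist}(z,\Sigma)\ge e^{-L}\}.$$

The case $n=0$ is trivial. The sets $G_L$ increase, so accuracy $e^{-CL}$ on $G_L$ costs only a constant factor. We enlarge $\Sigma$ finitely often during the proof, and we include $\partial Q$ and the discontinuities of all functions involved. Łojasiewicz's inequality then bounds those functions by $e^{O(L)}$ on $G_L$.

*Indicators.* Up to a lower-dimensional set, a subanalytic set is a finite union of open cells. Their walls are subanalytic functions of fewer than $n$ variables, which we extend by zero. Add to $\Sigma$ the closures of their graphs and the cylinders over their exceptional sets. On $G_L$, each coordinate differs from each of its walls by at least $e^{-L}$. By induction, the signs of these differences are computed exactly within the size budget. So is the indicator of the set.

*Values.* Use the form of (S1) in all variables, so that $f=c|\tilde z|^qF(\varphi)$ on an open cell. Add the closed graphs of the centers to $\Sigma$. The centers are approximated by induction, and $e^{-L}\le|\tilde z_i|\le e^{O(L)}$ on $G_L$. Hence $|\tilde z|^q$ and the components of $\varphi$ are computed within the budget.

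Split the cell into finitely many subanalytic pieces, on each of which $\varphi$ stays in a cube where a Taylor series of $F$ converges geometrically. On a piece, approximate $F(\varphi)$ by a polynomial in $\varphi$ of degree $O(L)$, with coefficients $e^{O(L)}$.

Each monomial $\varphi^\gamma$ equals $|\tilde z|^\beta$, where $\beta$ lies in a fixed lattice of $\mathbb Q^n$ and $|\beta|=O(L)$. So only $O(L^n)$ distinct functions occur, however many components $\varphi$ has. Order them by their least degree in $\varphi$. Each nonconstant one is an earlier one times a component of $\varphi$. These $O(L^n)$ products have total size $O(L^{n+1})$. They form chains of length $O(L)$ and amplify errors by at most $e^{O(L)}$, which the choice of accuracy absorbs.

Clip each result to $[-B\mathbf 1,B\mathbf 1]$, where $\mathbf 1$ is the indicator of its piece and $B=e^{O(L)}$ bounds $|f|$ on $G_L$. Adding the results proves the claim.

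The claim extends to constructible $f$. Indeed, each $h_{il}$ lies between $e^{-O(L)}$ and $e^{O(L)}$ on $G_L$, and only finitely many logarithms and products are needed.

For $f\in L^2$, (S2) and (S3) give
$$\int_{\operatorname{dist}(z,\Sigma)<\delta}(1+|f|^2)\,dz\le C\delta^c .$$
Choose $L_1=C_1L$ so that $\|f\|_{L^2(Q\setminus G_{L_1})}\le e^{-L}/4$. Let $B=\sup_{G_{L_1}}|f|\le e^{O(L)}$. Then choose $L_2=C_2L\ge L_1$ so that $B\,|Q\setminus G_{L_2}|^{1/2}$ and $e^{-L_2}|Q|^{1/2}$ are at most $e^{-L}/4$. The network for $G_{L_2}$, clipped to $[-B,B]$, has $L^2$ error at most $e^{-L}$. Further clipping to an interval containing the values of $f$ does not increase the error. ∎

**Proof of Theorem 3.10.** Part (b) is Theorem 3.2 followed by Lemma 3.9 with $n=d+1$.

For part (a), the operator norm is bounded by the Hilbert–Schmidt norm of the kernel difference. Also
$$|e^{i\widetilde\Phi_j}\widetilde A_j-e^{i\lambda\Phi_j}A_j|\le|\widetilde A_j-A_j|+C\Lambda^m|\widetilde\Phi_j-\lambda\Phi_j| .$$
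Put $\zeta=\xi/\Lambda$ and $L=2+\log(\Lambda/\varepsilon)$. It suffices to approximate $\lambda\Phi_j$ and $A_j$ in $L^2(dt\,dx\,d\zeta)$ within $e^{-C_0L}$, for a fixed large $C_0$.

The functions $|\zeta|$, $\Phi_j$, $|\gamma_j^\pm|$ and $V_k$ are bounded and constructible in $(t,x,\zeta)$. Lemma 3.9 approximates them within $e^{-CL}$ at size $O(L^{2d+2})$. It remains to treat an integral from Eq. (8),
$$\int_0^1e^{i\lambda\gamma\tau}w(z,\tau)\,d\tau,\qquad w(z,\tau)=W(z,\Phi_j+\gamma\tau),$$
where $w=0$ if $\gamma=0$.

By Lemma 3.3, the integrand is holomorphic and bounded on each disc $|\tau'-\tau|\le\kappa\tau/2$, $0<\tau\le1$. The bound is uniform in $z$ and $\lambda>0$, because $\operatorname{Im}(\gamma\tau')\ge0$ on that disc.

Discard $\tau<e^{-C_1L}$, and use composite Gauss quadrature on a geometric mesh of the remaining interval. With $O(L)$ panels and $O(L)$ nodes per panel, the error is $O(e^{-C_1L})$. The $O(L^2)$ nodes are independent of $z$ and $\lambda$, and the weights are positive with sum at most one. The integrand has derivative $O(1/\tau)$. So each node may be moved by up to $e^{-3C_1L}$ without changing the order of the error.

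The function $w$ is bounded and constructible in the $2d+2$ variables $(t,x,\zeta,\tau)$. Lemma 3.9 gives a bounded network of size $O(L^{2d+3})$ with $L^2$ error $e^{-3C_1L}$. By Fubini's theorem, each node can be moved within the allowed distance to a point where the error in $(t,x,\zeta)$ is $O(e^{-C_1L})$. Use one copy of the network at each moved node. The total size is $O(L^{2d+5})$.

Each exponential equals $e^{\beta\varrho}$, where $\varrho=\Lambda|\zeta||\gamma|\tau\ge0$ and $\beta=i\gamma/|\gamma|$ is one of two fixed numbers with negative real part. It therefore costs $O(L^2)$. The exponentials and the remaining products in Eq. (8) are Lipschitz, with constants $O(\Lambda^{m+2})$, on the ranges of the clipped networks. Taking $C_1$ large in terms of $C_0$ and $m$ completes the proof. ∎

## Appendix C. Limitations

The constants, and the number $N$ in Theorem 3.4, come from nonquantitative finiteness theorems. Theorem 3.7 determines the growth of the optimal mean count, and only for planar periodic acoustics. It does not bound $N$ from above. The constants in Definition 2.1 may deteriorate as the infimum $\mathcal N(T)$ is approached.

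The uniform symbol estimates concern the radial frequency variable. The phases can be singular in $z$, and the auxiliary ones need not solve an eikonal equation. Theorem 3.10 is an approximation result. It does not show that residual training finds the networks, and its exponents are not claimed to be optimal.

The lower bounds concern sums of branches, so they do not apply to compositions of short-time operators. Boundaries, variable multiplicities and the Schrödinger equation are not covered.
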